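\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,mathtools}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{QUAFe: Quorum Updates Are Optimal for Federated Learning on Every Communication Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many federated learning (FL) systems advance the model once a quorum of $M$ gradients has arrived and discard the late ones. Local steps, stale updates, age weighting and gossip are all attempts to do better. We determine what any such scheme can achieve when the clients sample from a common distribution. A training run is an arbitrary directed acyclic graph of gradient computations, and we attach to it a \emph{quorum depth} $H_M$. For $L$-smooth convex losses, gradient variance $\sigma^2$ and initial distance $D$, \textbf{\emph{we show that on every graph the minimax error is, up to universal constants,}}
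\[
\min\Big\{LD^2,\ \min_M\Big(\frac{LD^2}{H_M^2}+\frac{\sigma D}{\sqrt{MH_M}}\Big)\Big\}.
\]
It is attained by an accelerated quorum rule that needs neither a server nor consensus. For a given target accuracy, the right quorum does not depend on the graph. The lower bound covers all randomized schemes and adaptively chosen graphs. We also obtain matching bounds for nonsmooth and strongly convex losses, and for nonconvex losses up to a logarithm of the number of clients. Special cases close the logarithmic gaps in the known bounds for intermittent communication and for decentralized networks with symmetric delays. When there is a server, $H_M$ is determined by the age of its $M$th freshest gradient.
\end{abstract}

\maketitle

\section{Introduction}
Federated learning (FL) \cite{mcmahan} trains one model on data that stay with many clients. A parameter server (PS) sends out the model and aggregates the stochastic gradients that come back. Clients are slow and unreliable, so deployed systems accept a round if a quorum reports before a deadline, and they drop the late reports \cite{bonawitz}.

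Liyanaarachchi, Thilakarathna and Ulukus \cite{cafe} analyzed this rule, which they call the $M$-client update (MCU). They computed its wasted work and communication cost, bounded its error in terms of the average age of a client, and used these quantities to tune the quorum $M$ and the deadline $T$. An upper bound for one scheme leaves three questions open. Can we do better by reusing late gradients, continuing local training, or passing models between clients? Which notion of age limits \emph{every} scheme? What is the right quorum?

All three belong to a general problem formulated by Woodworth et al.\ \cite{graph}: record in a graph which gradient computations can influence which others, and find the minimax error as a function of this graph. The depth and size of the graph give a lower bound, but for smooth losses it is not tight \cite{minmax}. To our knowledge, matching bounds have been found only for particular families of graphs, often with logarithmic gaps.

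In this paper, we solve the problem for every graph, for convex losses and unbiased gradients of bounded variance. Our contributions are as follows.
\begin{itemize}
\item We define the quorum depth of a graph and prove that \textbf{\emph{it determines the minimax error up to universal constants}} (Theorems~\ref{thm:cvx} and~\ref{thm:sc}). The constants do not depend on the number of clients.
\item We give a lower bound construction in which no client can make progress by luck. One distribution of losses is hard for all graphs of a given size at once. The bound therefore also applies to random graphs and to adaptive deadlines and client selection.
\item We show that the same depth governs nonconvex losses, up to a logarithmic factor in general and up to constants when there is a PS (Theorem~\ref{thm:nc}).
\item We identify the age that controls convergence (Theorem~\ref{thm:age}) and give a quorum and a deadline that are order-optimal among all policies (Corollary~\ref{cor:design}). We also remove the logarithms from two known lower bounds (Corollaries~\ref{cor:local} and~\ref{cor:net}).
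\end{itemize}
Clients may differ arbitrarily in speed, availability and connectivity, but we assume that their data are identically distributed. For non-i.i.d.\ data our lower bounds remain valid, while our upper bounds do not apply.

\section{Related Work}
The graph model is due to \cite{graph}. That work assumes regularity of each sample loss, whereas we use the bounded-variance oracle of \cite{cafe,minmax}. The closest result to ours is \cite{minmax}. It shows that, under periodic synchronization of $N$ clients, the better of minibatch and single-machine accelerated SGD is optimal up to a factor $\log^2N$.

Another line of work measures wall-clock time. Collecting a fixed number of fresh gradients is optimal for a PS whose workers have fixed \cite{rennala} or time-varying \cite{dynamics} speeds. It is optimal up to a factor $\log N$ on networks with fixed link delays \cite{fragile}. The same rule gives bounds in terms of delay quantiles \cite{attia}. With heterogeneous data the answers are different \cite{ringleader,gap}. Age of information \cite{kaul} has been used in FL as a scheduling criterion \cite{yang}, as a measure of timeliness \cite{buyukates}, and inside a convergence bound \cite{cafe}.

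Our scheme combines known ingredients. These are Nesterov's method \cite{nesterov} and its stochastic version \cite{lan}, the treatment of H\"older gradients as inexactly smooth \cite{devolder}, and threshold logical clocks \cite{ford}. Attiya and Schiller \cite{attiya} observed that strongly convex SGD can average over quorums without reaching agreement.

Our convex hard instance starts from the smoothed maximum of \cite{guzman}, with shifted centers in the spirit of \cite{drori}. The nonconvex one adapts the chain of \cite{carmon}. The stochastic lower bounds in \cite{arjevani,minmax,fragile} reveal the next direction of a chain with small probability. Among many clients some are then lucky, which is the source of the logarithms. Gates that require several discoveries were used to limit this effect in \cite{scalability}. The new step here is a gate that is compatible with convexity and smoothness, and that fewer than $M$ samples open with arbitrarily small probability.

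\section{System Model}\label{sec:model}
The goal is to minimize a differentiable loss $F:\R^d\to\R$ with infimum $F^*$. A training run consists of gradient computations $1,\dots,n$ and an output node $o=n+1$. Each node $v$ has a set of \emph{ancestors} $A(v)\subseteq\{1,\dots,v-1\}$. These are the computations whose results can reach $v$ before it starts. We write $a\prec v$ if $a\in A(v)$, and we require $\prec$ to be transitive. We call this structure a \emph{pattern}. Deadlines, dropouts, delays, local steps, hierarchies and time-varying peer links all give patterns. A minibatch of size $b$ counts as $b$ computations.

A \emph{scheme} chooses a point $w_v\in\R^d$ at each node $v$. This point is a measurable function of a shared random seed, the pattern, and the replies of the ancestors of $v$. The reply of computation $v$ is the value $F(w_v)$ together with a stochastic gradient $g(w_v,\zeta_v)$. The samples $\zeta_1,\dots,\zeta_n$ are i.i.d.\ and independent of the seed. The output is $w_o$. There is no limit on message size or arithmetic. Our own schemes will not use function values.

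The \emph{minimax error} $\mathcal E$ of a pattern is the worst-case value of $\E F(w_o)-F^*$ for the best scheme. The worst case is over all losses and oracles in a given class, in all dimensions $d$.

A \emph{PS pattern} is one in which computation $v$ reads the PS at a time $s_v$, reports at a time $e_v>s_v$, and has $A(v)=\{a:e_a\le s_v\}$. An aborted computation has $e_v=\infty$. The output at time $t$ has the ancestors $\{a:e_a\le t\}$.

\section{Quorum and Age Metrics}
\subsection{Quorum Depth}
\begin{definition}
Fix positive integers $M_1,M_2,\dots$, called quorums. The \emph{level} $\ell(v)$ of a node is the smallest $k\ge1$ such that $v$ has fewer than $M_k$ ancestors of level $k$. The \emph{quorum depth} of the pattern is $H=\ell(o)-1$. If all quorums equal $M$, we write $H_M$.
\end{definition}

Three properties will be used throughout.
\begin{enumerate}
\item[(P1)] If $k<\ell(v)$, then $v$ has at least $M_k$ ancestors of level $k$.
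\item[(P2)] Node $v$ has fewer than $M_{\ell(v)}$ ancestors of its own level.
\item[(P3)] If $a\prec v$, then $\ell(a)\le\ell(v)$.
\end{enumerate}
The first two restate the definition, and the third follows from $A(a)\subseteq A(v)$. Note that $H_1$ is the length of the longest chain of computations before $o$, and that $H_M\le\min\{H_1,n/M\}$.

\subsection{Age of the Quorum}
In a PS pattern, let $H_M(t)$ be the quorum depth at time $t$. Let $\Delta_M(t)$ be the $M$th smallest of the ages $t-s_a$ over the gradients received by time $t$. Thus $\Delta_1$ is the usual age of information.

\begin{theorem}\label{thm:age}
In a PS pattern, $H_M(t)=0$ until $M$ gradients have been received. From then on,
\begin{align}
H_M(t)=1+H_M\big(t-\Delta_M(t)\big).
\end{align}
\end{theorem}

\begin{proof}
By (P1)--(P3), $H_M(t)$ is the $M$th largest level among the received gradients, or $0$ if there are fewer than $M$. Gradient $a$ has level $1+H_M(s_a)$, which is nondecreasing in $s_a$. Hence the $M$th largest level is that of the $M$th freshest gradient.
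\end{proof}

\section{Convergence Analysis}
\begin{assumption}\label{as:noise}
For every $w$, we have $\E g(w,\zeta)=\nabla F(w)$ and $\E\|g(w,\zeta)-\nabla F(w)\|^2\le\sigma^2$.
\end{assumption}

Each theorem combines Assumption~\ref{as:noise} with one of the following.

\begin{assumption}\label{as:cvx}
$F$ is convex and has a minimizer $w^*$ with $\|w^*\|\le D$. For a given $\nu\in[0,1]$ and all $x,y$,
\[
\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|^\nu .
\]
\end{assumption}

Here $\nu=1$ is the $L$-smooth case and $\nu=0$ is the nonsmooth (Lipschitz) case.

\begin{assumption}\label{as:sc}
$F$ is $L$-smooth and $\mu$-strongly convex, and $F(0)-F^*\le G$.
\end{assumption}

\begin{assumption}\label{as:nc}
$F$ is $L$-smooth, and $F(0)-F^*\le G$.
\end{assumption}

\subsection{Accelerated Quorum Update (AQU)}
The scheme has parameters $\hat L,\gamma_0>0$ and $\mu\ge0$. Define $\tau_k\in(0,1]$ and $\gamma_k$ by
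\begin{align}
\hat L\tau_k^2=\gamma_k=(1-\tau_k)\gamma_{k-1}+\tau_k\mu .
\end{align}
Every computation produces a message consisting of two vectors, tagged with its level. A computation of level $1$ starts from $(x,z)=(0,0)$. A computation of level $k>1$ starts from the average $(x,z)$ of the messages of $M_{k-1}$ ancestors of level $k-1$. These exist by (P1), and they are chosen without looking at their contents. The computation obtains a stochastic gradient $g$ at
\begin{align}\label{eq:query}
w=\frac{\gamma_kx+\tau_k\gamma_{k-1}z}{\gamma_k+\tau_k\gamma_{k-1}}
\end{align}
and produces the message
\begin{align}\label{eq:msg}
x^+=w-\frac g{\hat L},\quad
z^+=\frac{(1-\tau_k)\gamma_{k-1}z+\tau_k\mu w-\tau_kg}{\gamma_k}.
\end{align}
For $1\le K\le H$, the \emph{output of order $K$} is the average of $x^+$ over $M_K$ level-$K$ ancestors of $o$. The output of order $0$ is the origin.

A client only has to count tagged messages, so it needs no advance knowledge of the pattern. Different clients may average different quorums, and their models need not agree. With a PS, all clients can use the same quorum, and AQU is MCU with momentum.

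\subsection{Convex Losses}
For an integer $K\ge1$, define
\begin{align}\label{eq:MK}
\varepsilon_K=\frac{LD^{1+\nu}}{K^{(1+3\nu)/2}},\qquad
M(K)=1+\Big\lfloor\frac{\sigma^2D^2}{K\varepsilon_K^2}\Big\rfloor .
\end{align}

\begin{theorem}\label{thm:cvx}
Let Assumptions~\ref{as:noise} and~\ref{as:cvx} define the class, and let $K\ge1$.
\begin{enumerate}
\item[(a)] For every $M$ there are parameters of AQU such that, on every pattern with $H_M\ge K$, the output of order $K$ has expected error at most $6(\varepsilon_K+\sigma D/\sqrt{MK})$. For $M=M(K)$ this is at most $12\varepsilon_K$.
\item[(b)] For every $n$ and every scheme, there are a loss and an oracle in the class with the following property. With probability at least $0.9$,
\[
F(w_o)-F^*\ge\varepsilon_K/3000
\]
holds simultaneously for all patterns with at most $n$ computations and $H_{M(K)}<K$.
\end{enumerate}
\end{theorem}

In (b), all patterns are run with the same seed and samples. Part (a) is proved in Appendix~\ref{app:upper} and part (b) in Appendices~\ref{app:lock} and~\ref{app:lower}. The theorem gives the minimax error of every pattern.

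\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:noise} and~\ref{as:cvx}, every pattern satisfies $10^{-5}U\le\mathcal E\le6U$, where
\begin{align}\label{eq:U}
U=\min\Big\{\varepsilon_1,\ \min_{M:\,H_M\ge1}\Big(\varepsilon_{H_M}+\frac{\sigma D}{\sqrt{MH_M}}\Big)\Big\}.
\end{align}
\end{corollary}

\begin{proof}
The origin has error at most $\varepsilon_1$, so part (a) gives $\mathcal E\le6U$. Let $K$ be the smallest positive integer with $H_{M(K)}<K$. Part (b) gives $\mathcal E\ge0.9\varepsilon_K/3000$. If $K=1$, then $U\le\varepsilon_K$. Otherwise $H_{M(K-1)}\ge K-1$, and so $U\le2\varepsilon_{K-1}\le8\varepsilon_K$.
\end{proof}

\begin{remark}\label{rem:adaptive}
Since (b) holds for all patterns at once, the pattern may be random and may even be selected using the replies. Part (a) holds for random patterns that are independent of the samples, by conditioning on the pattern.
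\end{remark}

\subsection{Strongly Convex and Nonconvex Losses}
For strongly convex losses, which are the setting of \cite{cafe}, the quorum should grow as the error falls. Put
\begin{align}\label{eq:scq}
\rho=\tfrac12\sqrt{\mu/L},\quad G_k=G(1-\rho)^k,\quad
M_k=1+\Big\lfloor\frac{\sigma^2}{\sqrt{\mu L}\,G_k}\Big\rfloor .
\end{align}

\begin{theorem}\label{thm:sc}
Let $H$ be the depth of a pattern for the quorums \eqref{eq:scq}. Under Assumptions~\ref{as:noise} and~\ref{as:sc}, AQU with $\hat L=L$ and $\gamma_0=\mu$ has an output of order $H$ with expected error at most $2G_H$. For the same class with $L$ replaced by $3200L$, we have $\mathcal E\ge10^{-5}G_H$.
\end{theorem}

As usual for linear rates, the two bounds match up to a constant factor in the condition number. No target accuracy is needed here. The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}.

For nonconvex losses, suppose that at most $N$ computations are pairwise incomparable. This holds if $N$ clients each compute one gradient at a time and remember their results.

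\begin{theorem}\label{thm:nc}
Let Assumptions~\ref{as:noise} and~\ref{as:nc} define the class. Let $K\ge1$ and $M=1+\lfloor K\sigma^2/(LG)\rfloor$.
\begin{enumerate}
\item[(a)] If $H_M\ge K(1+\log_2N)$, then some scheme achieves $\E\|\nabla F(w_o)\|^2\le4LG/K$. For PS patterns, $H_M\ge K$ suffices.
\item[(b)] If $H_M<K$, then every scheme has $\E\|\nabla F(w_o)\|^2\ge cLG/K$ on some instance, where $c>0$ is a universal constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nc}. Without a PS, the scheme in (a) uses knowledge of the pattern.

\section{Optimal Design Parameters}
For smooth convex losses and target accuracy $\varepsilon$, Theorem~\ref{thm:cvx} prescribes
\begin{align}
K\asymp\sqrt{\frac{LD^2}{\varepsilon}},\qquad
M\asymp1+\frac{\sigma^2D}{\sqrt L\,\varepsilon^{3/2}} .
\end{align}
Neither value depends on the network. The remaining design task is to complete $K$ successive quorums of size $M$ as cheaply as possible.

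We carry this out for the model of \cite{cafe}, with an added latency $T_0\ge0$. There are $N$ clients, and each runs one job at a time. A job reads the PS and returns one gradient after an independent time $T_0+\mathrm{Exp}(\lambda)$. A \emph{policy} may start and abort jobs adaptively and use the replies in any way. We only require a finite bound on the number of jobs it starts.

\begin{corollary}\label{cor:design}
Under Assumptions~\ref{as:noise} and~\ref{as:cvx}, let $M=M(K)\le N/2$ and $t^*=K(T_0+M/(N\lambda))$. Run AQU in rounds with quorum $M$ and deadline
\begin{align}
T=T_0+\frac1\lambda\ln\frac N{N-M},
\end{align}
discarding failed rounds. It reaches expected error $12\varepsilon_K$ with at most $2K$ broadcasts and time $4t^*$ in expectation. Every policy that stops by a time $t<t^*/3$ has expected error at least $10^{-4}\varepsilon_K$ on some instance.
\end{corollary}

\begin{proof}
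The number of reports in a round is binomial with integer mean $M$, so its median is $M$. A round therefore succeeds with probability at least $1/2$. Also $T\le T_0+2M/(N\lambda)$, and $K$ successful rounds suffice by Theorem~\ref{thm:cvx}(a).

For the converse, $H_M(t)\ge K$ requires both $t\ge KT_0$ and $KM$ completed jobs. Jobs complete at total rate at most $N\lambda$. If $t<t^*/3$, then $t<KT_0$ or $N\lambda t<KM/2$. By Markov's inequality, $H_M(t)<K$ with probability at least $1/2$ on every instance. Number the jobs in order of starting and include the response times in the seed. The policy is then a scheme, and the event of Theorem~\ref{thm:cvx}(b) occurs together with $H_M(t)<K$ with probability at least $0.4$.
\end{proof}

In this model, then, the gradients that a well-tuned quorum rule discards are worth at most a constant factor.

\section{Local Steps and Heterogeneous Clients}
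In this section the losses are smooth, so $\nu=1$.

\subsection{Local Steps}
Suppose that $N$ clients synchronize $R$ times, and that each computes $S$ gradients sequentially before each synchronization.

\begin{corollary}\label{cor:local}
Up to universal constants, the minimax error for convex losses is the smaller of $LD^2$ and
\begin{align}\label{eq:local}
\frac{LD^2}{S^2R^2}+\frac{\sigma D}{\sqrt{NSR}}
+\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{\sqrt{SR}}\Big\}.
\end{align}
\end{corollary}

\begin{proof}
We have $H_1=SR$ and $H_{NS}=R$. These two choices in \eqref{eq:U} give the upper bound.

If a round starts at level $k$, then no earlier computation has a level above $k$. To reach level $k+1+i$ within the round, a client must perform $iM$ computations itself. Hence the next round starts at level at most $k+2+S/M$, and $H_M\le R(2+S/M)$. It follows that $H_M\le3R$ if $M\ge S$, and $MH_M\le3SR$ if $M<S$. In both cases $H_M\le SR$ and $MH_M\le NSR$. Substituting in \eqref{eq:U} gives the lower bound.
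\end{proof}

The lower bound of \cite{minmax} has $LD^2/(R^2\log^2N)$ inside the minimum. Corollary~\ref{cor:local} shows that the last term of \eqref{eq:local} persists however many clients there are.

\subsection{Heterogeneous Speeds and Links}
Suppose that client $i$ needs time $h_i>0$ per gradient, and that a message from $i$ to $j$ takes time $d_{ij}$, where $(d_{ij})$ is a metric. There is no server. Let $T_M$ be the smallest $T$ for which
\begin{align}\label{eq:TM}
\max_j\sum_{i:\,d_{ij}\le T}\lfloor T/h_i\rfloor\ge M .
\end{align}

\begin{corollary}\label{cor:net}
The optimal time to reach accuracy $\varepsilon$ is $\Theta(KT_M)$ in each of the following cases, where $c_0>0$ is a universal constant.
\begin{itemize}
\item Convex losses: $\varepsilon\le c_0LD^2$, $K=\lceil\sqrt{LD^2/\varepsilon}\rceil$ and $M=M(K)$.
\item Nonconvex losses, with accuracy measured by $\E\|\nabla F\|^2$: $\varepsilon\le c_0LG$, $K=\lceil LG/\varepsilon\rceil$ and $M=1+\lfloor\sigma^2/\varepsilon\rfloor$.
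\end{itemize}
\end{corollary}

\begin{proof}
Let $t_k$ be the earliest starting time of a node of level at least $k$. The node that attains $t_{k+1}$ has $M$ ancestors of level $k$. All of them start no earlier than $t_k$ and reach its client by $t_{k+1}$. Hence $t_{k+1}-t_k\ge T_M$, and depth $K$ takes time at least $KT_M$.

Conversely, the maximizing client in \eqref{eq:TM} can act as a PS and complete one quorum every $3T_M$ time units. Now apply Theorems~\ref{thm:cvx} and~\ref{thm:nc}. Since $T_{bM}\le bT_M$ for positive integers $b$, constant factors in $K$ and $M$ change $KT_M$ only by constant factors.
\end{proof}

For symmetric delays, the nonconvex case removes the factor $\log N$ from the lower bound of \cite{fragile}.

\section{Conclusion}
With identically distributed data, the accuracy that any pattern of computation and communication allows is determined by its quorum depths. An accelerated quorum rule attains this accuracy for convex losses. With a PS, the age that controls convergence is that of the $M$th freshest gradient.

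We have not determined whether the logarithm in Theorem~\ref{thm:nc}(a) is necessary. Our lower bounds use high dimension and noise that depends on the query point. Faster rates may be possible under further assumptions, such as smoothness of each sample loss.

\appendix

\section{Proofs of the Convex Upper Bounds}\label{app:upper}
Suppose that $F$ is $\mu$-strongly convex, with $\mu\ge0$, and that for some $\delta\ge0$ and all $x,y$,
\begin{align}\label{eq:inexact}
F(y)\le F(x)+\ip{\nabla F(x)}{y-x}+\tfrac{\hat L}2\|y-x\|^2+\delta .
\end{align}
Define the convex function
\[
V_k(x,z)=F(x)-F^*+\tfrac{\gamma_k}2\|z-w^*\|^2 .
\]
Let $W_0=V_0(0,0)$. For $1\le k\le H$, let $W_k$ be the largest expected value of $V_k$ at the average of $M_k$ distinct level-$k$ messages. We claim that
\begin{align}\label{eq:rec}
W_k\le(1-\tau_k)W_{k-1}+\frac{\sigma^2}{\hat LM_k}+2\delta .
\end{align}

\emph{One exact step.} Apply \eqref{eq:query} and \eqref{eq:msg} with $g=\nabla F(w)$, and write $\tau=\tau_k$. The quadratic
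\[
q(y)=\tfrac{(1-\tau)\gamma_{k-1}}2\|y-z\|^2+\tau\ip g{y-w}+\tfrac{\tau\mu}2\|y-w\|^2
\]
has curvature $\gamma_k$ and minimizer $z^+$. Therefore $\frac{\gamma_k}2\|z^+-w^*\|^2=q(w^*)-q(z^+)$. Strong convexity gives
\[
q(w^*)\le\tfrac{(1-\tau)\gamma_{k-1}}2\|z-w^*\|^2+\tau(F^*-F(w)).
\]
Next, expand $q(z^+)=q(w)-\|\nabla q(w)\|^2/(2\gamma_k)$. Using $(1-\tau)\gamma_{k-1}\le\gamma_k$ and $\tau\gamma_{k-1}(w-z)=\gamma_k(x-w)$, we get
\begin{align*}
-q(z^+)&\le\frac{\|g\|^2}{2\hat L}+(1-\tau)\ip g{x-w}\\
&\le\frac{\|g\|^2}{2\hat L}+(1-\tau)(F(x)-F(w)).
\end{align*}
Finally, $F(x^+)\le F(w)-\|g\|^2/(2\hat L)+\delta$ by \eqref{eq:inexact}. Adding the three inequalities yields
\begin{align}\label{eq:exact}
V_k(x^+,z^+)\le(1-\tau_k)V_{k-1}(x,z)+\delta .
\end{align}

\emph{Averaging.} Condition on the samples of all computations of level below $k$. This fixes every level-$k$ query of AQU. The level-$k$ gradient errors are then independent and have mean zero.

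Fix $M_k$ computations of level $k$. Let $\xi$ be the average of their errors, and let $(\bar x,\bar z)$ be the average of the messages they would produce with exact gradients. Their actual average is $(\bar x-\xi/\hat L,\ \bar z-\tau_k\xi/\gamma_k)$. By \eqref{eq:inexact} and $\tau_k^2/\gamma_k=1/\hat L$, the conditional expectation of $V_k$ at this point is at most
\[
V_k(\bar x,\bar z)+\frac{\sigma^2}{\hat LM_k}+\delta .
\]
Jensen's inequality and \eqref{eq:exact} give $\E V_k(\bar x,\bar z)\le(1-\tau_k)W_{k-1}+\delta$. This proves \eqref{eq:rec}.

\emph{Theorem~\ref{thm:cvx}(a).} Let $r=DK^{-3/2}$, $\mu=0$ and
\[
\gamma_0=\hat L=Lr^{\nu-1}+\frac{\sigma}{r\sqrt M}.
\]
Since $s^{1+\nu}/(1+\nu)\le(s^2+1)/2$ for $s\ge0$, Assumption~\ref{as:cvx} implies \eqref{eq:inexact} with $\delta=Lr^{1+\nu}/2$. In particular, $W_0\le\hat LD^2+\delta$.

With $\tau_0=1$ we have $\tau_k^2=(1-\tau_k)\tau_{k-1}^2$, so $1/\tau_k\ge1/\tau_{k-1}+1/2$. Hence $\prod_{k=1}^K(1-\tau_k)=\tau_K^2\le4/(K+2)^2$. By \eqref{eq:rec},
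\[
W_K\le\frac{4\hat LD^2}{K^2}+3K\delta+\frac{K\sigma^2}{\hat LM}
\le5.5\,\varepsilon_K+\frac{5\sigma D}{\sqrt{MK}} .
\]

\emph{Upper bound in Theorem~\ref{thm:sc}.} Here $\delta=0$, $\tau_k=2\rho$ and $W_0\le2G$. Also $\sigma^2/(LM_k)\le2\rho G_{k-1}$. By induction, \eqref{eq:rec} gives
\[
W_k\le(1-2\rho)\,2G_{k-1}+2\rho G_{k-1}=2G_k .\qquad\blacksquare
\]

\section{The Locking Lemma}\label{app:lock}
Fix quorums $M_k$, a number of blocks $B$, and $\eta>0$. Split $\R^d$ into $B$ coordinate blocks of dimension $d_0\ge m$. For $k\le B$, draw the following independently:
\begin{itemize}
\item a uniformly random isometry $Q_k$ from $\R^m$ into block $k$;
\item a hidden vector $u_k\sim\mathcal N(0,I_m/m)$.
\end{itemize}
For a point $w$, write $y_k=Q_k^\top w$. A sample is $\zeta=(\xi_1,\dots,\xi_B)$, with independent
\[
\xi_k\sim\mathcal N\big(0,\,16(M_k-1)I_m/m\big).
\]
Call $(Q,u)$ \emph{regular} if $0.9\le\|u_k\|\le1.1$ for all $k$. Call $w$ \emph{$j$-locked} if
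\begin{align}
|\ip{u_i}{y_i}|&\le\tfrac14\|y_i\|&&\text{for all }i\ge j,\label{eq:lock1}\\
\|y_i\|&\le\eta\|w\|&&\text{for all }i>j.\label{eq:lock2}
\end{align}
A family of oracles indexed by $(Q,u)$ is a \emph{chain} if there are fixed measurable maps $R_1,\dots,R_B$ with the following property. Whenever $(Q,u)$ is regular and $w$ is $j$-locked, the reply at $w$ equals
\begin{align}\label{eq:R}
R_j\big(w,\ Q_{\le j},\ u_{<j},\ \xi_{<j},\ \ip{u_j}{y_j},\ u_j+\xi_j\big).
\end{align}

\begin{lemma}\label{lem:lock}
For every $n$ there are $m$ and $d_0$ with the following property. For every chain and every scheme there is a regular $(Q,u)$ such that, with probability at least $0.9$, the following holds in all patterns with at most $n$ computations: every node $v$ with $\ell(v)\le B$ chooses an $\ell(v)$-locked point. If $\eta=1$, we may instead take $d_0=m$ and let the $Q_k$ be the coordinate embeddings.
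\end{lemma}

\begin{proof}
Fix a pattern. Consider the \emph{ideal run}, in which every computation of level $j\le B$ receives the reply \eqref{eq:R}, whether or not its query is locked. By (P3), this determines the points of all nodes of level at most $B$. Fix such a node $v$, and let $j=\ell(v)$.

\emph{Later blocks.} Let $i>j$. By (P3), $w_v$ is independent of $(Q_i,u_i)$. Conditionally on $w_v$, we have $\E\|y_i\|^2\le(m/d_0)\|w_v\|^2$. So \eqref{eq:lock2} fails for this $i$ with probability at most $m/(d_0\eta^2)$, and it never fails if $\eta=1$. Since $y_i$ is independent of $u_i$, \eqref{eq:lock1} fails for this $i$ with probability at most $16/m$.

\emph{Block $j$.} By (P2), $v$ has $p\le M_j-1$ ancestors of level $j$. Condition on the seed, on all $Q_i$, on all $u_i$ with $i\ne j$, and on all sample components with index other than $j$. This fixes the replies of all computations of level below $j$.

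Condition also on the $p$ noisy copies $u_j+\xi_j$ that belong to the level-$j$ ancestors. Then $u_j=\hat u+u'$, where $\hat u$ is the posterior mean. The remainder $u'$ is independent of everything conditioned on, and it is a centered isotropic Gaussian with variance at most $1/m$ per coordinate. If $p=0$, then $\hat u=0$. Otherwise the unconditional law of $\hat u$ is centered isotropic Gaussian, with
\[
\E\|\hat u\|^2=\frac p{p+16(M_j-1)}\le\frac1{17}.
\]

List the level-$j$ ancestors in order, followed by $v$. Let $y^{(1)},\dots,y^{(p+1)}$ be the vectors $y_j$ of their points. Under our conditioning, $y^{(a)}$ is a function of the numbers $\ip{u'}{y^{(b)}}$ with $b<a$. Take $m\ge M_j$ and apply Gram--Schmidt to these vectors, inserting a new unit vector whenever one of them is linearly dependent on its predecessors. We obtain orthonormal vectors $b_1,\dots,b_{p+1}$, each determined by the inner products of $u'$ with the earlier ones.

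By induction, the numbers $\ip{u'}{b_a}$ are independent centered Gaussians of variance at most $1/m$. The projection $\Pi u'$ onto the span of the $b_a$ thus satisfies $\E\|\Pi u'\|^2\le M_j/m$. Moreover,
\[
|\ip{u_j}{y^{(p+1)}}|\le\big(\|\hat u\|+\|\Pi u'\|\big)\|y^{(p+1)}\| .
\]
Since $1/\sqrt{17}<1/4$, the law of large numbers and Markov's inequality show that $\Pr(\|\hat u\|+\|\Pi u'\|>1/4)\to0$ as $m\to\infty$. The convergence is uniform over chains, schemes and patterns.

\emph{Conclusion.} There are finitely many patterns, nodes and blocks, and the probability of regularity tends to one as $m\to\infty$. Choose $m$ large, and then $d_0$ large. With probability above $0.9$, the pair $(Q,u)$ is regular and all the points above are locked in all ideal runs. On this event, induction along $\prec$ shows that the real and ideal runs agree at every node of level at most $B$. Averaging over $(Q,u)$ gives a regular pair with the stated property.
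\end{proof}

\section{Proofs of the Convex Lower Bounds}\label{app:lower}
The hard loss is a smoothed maximum of pieces with decreasing heights. Piece $j$ hides all later pieces until it is lowered. Because of a norm term, it can be lowered only by a vector that is well aligned with $u_j$, however long that vector is.

\subsection{The Construction}
Fix $\beta>0$ and $\rho\in[0,1/2]$, and let $\mu_0=\rho^2/200$. For $k\le B$, define
\begin{gather*}
\beta_k=\beta(1-\rho)^k,\qquad c_k=2\sum_{i=k}^B\beta_i,\qquad r_k=\frac{5c_k}{\sqrt{\beta_k}},\\
\phi_k(w)=\sqrt{\beta_k}\Big(\tfrac12\sqrt{\beta_k+\|y_k\|^2}-\ip{u_k}{y_k}\Big).
\end{gather*}
Set $\beta_{B+1}=c_{B+1}=0$ and $\phi_{B+1}=0$. From $\rho c_k\le2\beta_k$ we get
\begin{align}\label{eq:small}
\mu_0r_k\le\frac{\rho}{20}\sqrt{\beta_k},\qquad
\mu_0\sum_{i=k}^Br_i^2\le\frac{c_k}4 .
\end{align}
For $k\le B+1$, define the convex pieces
\begin{align*}
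s_k(w)={}&c_k+\phi_k(w)-\mu_0\sum_{i<k}r_i\ip{u_i}{y_i}\\
&+\theta(B+1-k)\sqrt{1+\|w\|^2}.
\end{align*}
Here $\theta>0$ is taken small enough in terms of $B,\beta,\rho$. The constants in the $O(\theta)$ terms below depend only on these three parameters. Let $\eta=\theta/(3B\sqrt\beta)$ and
\begin{align}\label{eq:f}
f(w)=\frac{\mu_0}2\|w\|^2+\max_{\pi}\sum_{k=1}^{B+1}\Big(\pi_ks_k(w)-\frac{\beta_k}2\pi_k^2\Big),
\end{align}
where $\pi$ ranges over probability vectors. The maximizer $\pi(w)$ is unique, so $\nabla f(w)=\mu_0w+\sum_k\pi_k(w)\nabla s_k(w)$. The stochastic gradient is
\begin{align}\label{eq:oracle}
\nabla f(w)-\sum_{k\le B}\pi_k(w)\sqrt{\beta_k}\,Q_k\xi_k .
\end{align}
It is unbiased, and its variance is at most $16\max_{k\le B}\beta_k(M_k-1)$.

\begin{lemma}\label{lem:f}
These oracles form a chain. For regular $(Q,u)$, the following hold.
\begin{enumerate}
\item[(i)] $f$ is $\mu_0$-strongly convex and $4$-smooth. If $\rho=0$, it is also $2\sqrt\beta$-Lipschitz.
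\item[(ii)] The point $\bar w=\sum_kr_kQ_ku_k$ minimizes $f$, and $f(0)-f(\bar w)\le2c_1$.
\item[(iii)] If $w$ is $j$-locked, then $f(w)-f(\bar w)\ge\frac34c_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\le B$, put $a_k=s_k-s_{B+1}$. Since $s_{B+1}(w)=-\mu_0\ip{\bar w}w$, we have
\begin{align}\label{eq:f2}
f(w)=\Lambda(a(w))+\frac{\mu_0}2\|w-\bar w\|^2-\frac{\mu_0}2\|\bar w\|^2,
\end{align}
where
\[
\Lambda(a)=\max_{\pi\ge0,\ \sum_{k\le B}\pi_k\le1}\ \sum_{k\le B}\Big(\pi_ka_k-\frac{\beta_k}2\pi_k^2\Big).
\]

(i) The function $\Lambda$ is convex and nondecreasing in each coordinate, and each $a_k$ is convex. This gives strong convexity. The objective defining $\Lambda$ is strongly concave in $\pi$, so
\begin{align}\label{eq:Lam}
\Lambda(a')\le\Lambda(a)+\sum_k\pi_k(a_k'-a_k)+\sum_k\frac{(a_k'-a_k)^2}{2\beta_k},
\end{align}
where $\pi$ is the maximizer at $a$. Take $a=a(w)$ and $a'=a(w')$, and let $\delta_k=\|y_k'-y_k\|$. Then $\sum_k\delta_k^2\le\|w'-w\|^2$. By \eqref{eq:small},
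\begin{align*}
\frac{|a_k'-a_k|}{\sqrt{\beta_k}}\le{}&1.6\,\delta_k+\frac{1.1\rho}{20}\sum_{i\ge k}(1-\rho)^{(i-k)/2}\delta_i\\
&+O(\theta)\|w'-w\| .
\end{align*}
The middle term is a convolution with a kernel of total mass at most $0.11$. Hence
\[
\sum_k\frac{(a_k'-a_k)^2}{\beta_k}\le(1.71+O(\theta))^2\|w'-w\|^2 .
\]
Each $a_k$ is $(\frac12+O(\theta))$-smooth. By \eqref{eq:f2} and \eqref{eq:Lam}, $f$ is smooth with constant at most $1.71^2+\frac12+\mu_0+O(\theta)\le4$. If $\rho=0$, then $\|\nabla s_k\|\le1.6\sqrt\beta+O(\theta)$ for all $k$, which gives the Lipschitz bound.

(ii) Regularity gives $\|u_k\|^2-\frac12\|u_k\|\ge0.36$. Therefore $\phi_k(\bar w)\le\beta_k/2-1.8c_k$. Using $\beta_k\le c_k/2$ and \eqref{eq:small},
\[
a_k(\bar w)\le\big(1+\tfrac14-1.8+\tfrac{1.21}4\big)c_k+O(\theta)<0 .
\]
Thus $\Lambda(a(\bar w))=0$. Since $\Lambda\ge0$, \eqref{eq:f2} shows that $\bar w$ is a minimizer and that
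\begin{align}\label{eq:gap}
f(w)-f(\bar w)=\Lambda(a(w))+\frac{\mu_0}2\|w-\bar w\|^2 .
\end{align}
At $w=0$, the first term is at most $\max_ka_k(0)\le1.25c_1+O(\theta)$. The second is at most $0.16c_1$ by \eqref{eq:small}.

(iii) Let $w$ be $j$-locked, and let $j<k\le B+1$. Then
\begin{align*}
s_j-s_k={}&c_j-c_k+\phi_j-\phi_k+\mu_0\sum_{j\le i<k}r_i\ip{u_i}{y_i}\\
&+\theta(k-j)\sqrt{1+\|w\|^2}.
\end{align*}
By \eqref{eq:lock1}, $\phi_j\ge\frac14\sqrt{\beta_j}\|y_j\|$. By \eqref{eq:small}, this outweighs the term $i=j$ of the sum. By \eqref{eq:lock2}, $\phi_k\le\beta_k/2+1.6\sqrt\beta\,\eta\|w\|$, and the terms with $i>j$ have total size at most $1.1B\sqrt\beta\,\eta\|w\|$. Our choice of $\eta$ makes the $\theta$ term absorb both multiples of $\|w\|$. Hence
\begin{align}\label{eq:dom}
s_j(w)-s_k(w)\ge c_j-c_k-\beta_k/2>\beta_j .
\end{align}
Taking $k=B+1$ gives $a_j\ge c_j$. So $\Lambda(a)\ge c_j-\beta_j/2\ge\frac34c_j$, and (iii) follows from \eqref{eq:gap}.

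It remains to verify the chain property. By \eqref{eq:dom}, moving weight from any $k>j$ to $j$ strictly increases the objective in \eqref{eq:f}. So $\pi(w)$ is supported on $\{1,\dots,j\}$. Let $R_j$ be the reply given by \eqref{eq:f} and \eqref{eq:oracle} when $\pi$ is restricted to this support. The values $s_1,\dots,s_j$, and hence the weights, are determined by $w$, $Q_{\le j}$, $u_{<j}$ and $\ip{u_j}{y_j}$. The vectors $u_j$ and $\xi_j$ otherwise enter only through the term $-\pi_j\sqrt{\beta_j}\,Q_j(u_j+\xi_j)$. So $R_j$ has the form \eqref{eq:R}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cvx}(b)}
Take $\rho=0$, $B=2K$, $\beta=D^2/(1000K^3)$, and all quorums equal to $M=M(K)$. Let
\[
F=\tfrac L4\beta^{(\nu-1)/2}f,
\]
and scale the oracle by the same factor. By Lemma~\ref{lem:f}(i),
\[
\|\nabla f(x)-\nabla f(y)\|\le4\min\{\|x-y\|,\sqrt\beta\}\le4\beta^{\frac{1-\nu}2}\|x-y\|^\nu .
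\]
Also $\|\bar w\|^2\le1.21\sum_kr_k^2\le121\beta B^3\le D^2$. So Assumption~\ref{as:cvx} holds. By \eqref{eq:MK}, the variance is at most
\[
L^2\beta^\nu(M-1)\le\frac{L^2D^{2\nu}}{K^{3\nu}}\cdot\frac{\sigma^2D^2}{K\varepsilon_K^2}=\sigma^2 .
\]

Choose $(Q,u)$ by Lemma~\ref{lem:lock}. On the event of that lemma, every pattern with $H_M<K$ has a $j$-locked output, where $j=\ell(o)\le K$. Since $c_j\ge2\beta K$, Lemma~\ref{lem:f}(iii) gives
\[
F(w_o)-F^*\ge\tfrac38L\beta^{(1+\nu)/2}K\ge\tfrac3{8000}\,\varepsilon_K .\qquad\blacksquare
\]

\subsection{Lower Bound in Theorem~\ref{thm:sc}}
Take $\rho$ and $M_k$ from \eqref{eq:scq}. Let $L'=3200L$ and $F=L'f/4$, with the oracle scaled likewise. Choose $\beta$ so that $\beta_k=\rho G_k/(1600L')$. Choose $B>H$ so large that $c_{H+1}\ge\beta_{H+1}/\rho$.

By Lemma~\ref{lem:f}, $F$ is $L'$-smooth and strongly convex with constant $L'\rho^2/800=\mu$. It also satisfies $F(0)-F^*\le L'c_1/2\le L'\beta_1/\rho\le G$. The variance is at most
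\[
L'^2\max_k\beta_k(M_k-1)\le\frac{L'\rho\,\sigma^2}{1600\sqrt{\mu L}}=\sigma^2 .
\]
By Lemma~\ref{lem:lock}, for some regular $(Q,u)$ the output is $(H+1)$-locked with probability at least $0.9$. Its error is then at least
\[
\frac{3L'c_{H+1}}{16}\ge\frac{3G_{H+1}}{25600}\ge\frac{3G_H}{51200}.\qquad\blacksquare
\]

\section{Proof of Theorem~\ref{thm:nc}}\label{app:nc}
\subsection{Upper Bound}
Models cannot be averaged safely when $F$ is nonconvex, so we look for batches that can share one query point. Let $J=1+\lfloor\log_2N\rfloor$.

\begin{lemma}\label{lem:hub}
Let $k\ge1$ and $\ell(v)\ge k+J$. There is a computation $b$ with $\ell(b)\ge k$ such that at least $M/2$ computations $a$ satisfy $b\preceq a\prec v$.
\end{lemma}

\begin{proof}
The minimal computations among those of level at least $k$ are pairwise incomparable, so there are at most $N$ of them. Let $S(a)$ be the set of those that precede or equal $a$. This set is nonempty for $v$ and for every computation of level at least $k$.

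Start at $v'=v$. If $v'$ has an ancestor $a$ of level $\ell(v')-1$ with $|S(a)|\le|S(v')|/2$, move to $a$ and repeat. After $J$ moves we would be at level at least $k$ with $|S(v')|\le N/2^J<1$, which is impossible. So the process stops at a node $v'\preceq v$ with $\ell(v')\ge k+1$.

By (P1), $v'$ has $M$ ancestors $a$ of level $\ell(v')-1$. For each of them, $S(a)$ contains more than half of $S(v')$. Hence some $b\in S(v')$ lies in at least $M/2$ of these sets.
\end{proof}

If $H_M\ge KJ$, apply the lemma $K$ times, starting from $b_K=o$. We obtain nodes $b_0\prec\dots\prec b_K$ with $\ell(b_i)\ge iJ+1$, and disjoint batches $\{a:b_{i-1}\preceq a\prec b_i\}$ of size at least $M/2$. Every member of a batch has all earlier batches among its ancestors. In a PS pattern with $H_M\ge K$, the first $M$ received computations of each level $1,\dots,K$ form batches with the same property.

Run minibatch SGD from the origin on these batches, with step size $1/L$. By smoothness,
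\[
\E F(x_i)\le\E F(x_{i-1})-\frac{\E\|\nabla F(x_{i-1})\|^2}{2L}+\frac{\sigma^2}{LM}.
\]
A uniformly random point among $x_0,\dots,x_{K-1}$ therefore has expected squared gradient norm at most $2LG/K+2\sigma^2/M\le4LG/K$.

\subsection{Lower Bound}
Use Lemma~\ref{lem:lock} with $B=K$, $\eta=1$ and coordinate embeddings, so that $w=(y_1,\dots,y_K)$. Fix two smooth functions, each constant outside a bounded interval:
\begin{itemize}
\item $\Psi$ is nonincreasing, equals $1$ on $(-\infty,-\frac14]$, and equals $0$ on $[-\frac18,\infty)$;
\item $\Phi\ge0$ satisfies $0\le\Phi'\le1$, with $\Phi'=1$ on $[-4,4]$.
\end{itemize}
Let $\alpha_k=\ip{u_k}{y_k}$, $p_k=\frac12\|y_k\|^2-\alpha_k$ and $p_0=-1$. Define
\begin{align}\label{eq:ncf}
f(w)=\tfrac12\|w\|^2-\sum_{k=1}^K\Psi(p_{k-1})\Phi(\alpha_k).
\end{align}
For regular $u$, the factor $\Psi(p_k)$ vanishes unless $\|y_k\|\le2.2$. So the Hessian of $f$ is block tridiagonal with uniformly bounded blocks. There is thus a universal constant $C\ge4$ such that $f$ is $C$-smooth and $f(0)-\inf f\le CK$.

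Block $k$ of the gradient is
\begin{align}\label{eq:ncg}
y_k-\Psi(p_{k-1})\Phi'(\alpha_k)u_k-\Psi'(p_k)\Phi(\alpha_{k+1})(y_k-u_k),
\end{align}
where the last term is absent for $k=K$. The oracle finds the largest $k\le K$ with $\Psi(p_{k-1})>0$. In the second term of that block, it replaces $u_k$ by $u_k+\xi_k$. This oracle is unbiased and has variance at most $16(M-1)$.

Let $w$ be $j$-locked. For $i\ge j$, \eqref{eq:lock1} gives $p_i\ge-1/32$, so $\Psi(p_i)=\Psi'(p_i)=0$. Hence the reply is unchanged if the sum in \eqref{eq:ncf} is cut off at $k=j$. The truncated reply involves $u_j$ and $\xi_j$ only through $\alpha_j$ and $u_j+\xi_j$. So the oracles form a chain.

Next we show that $\|\nabla f(w)\|\ge1/2$ at every $j$-locked point. Let $k\le j$ be the first index with $p_k>-1/4$, so that $\Psi(p_{k-1})=1$.
\begin{itemize}
\item If $\|y_k\|\le3$, then $\Phi'(\alpha_k)=1$. So \eqref{eq:ncg} equals $y_k-u_k$ times a scalar that is at least $1$. Also $\|y_k-u_k\|^2=2p_k+\|u_k\|^2>1/4$.
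\item If $\|y_k\|>3$, then $p_k>0$. The last term of \eqref{eq:ncg} vanishes, and the norm is at least $3-1.1$.
\end{itemize}

Finally, let $F(w)=(Lr^2/C)f(w/r)$ with $r^2=G/(LK)$, and rescale the oracle accordingly. Then Assumption~\ref{as:nc} holds, and the variance is at most $16LG(M-1)/(C^2K)\le\sigma^2$. If $H_M<K$, Lemma~\ref{lem:lock} gives a regular $u$ for which $w_o/r$ is $\ell(o)$-locked with probability at least $0.9$. In that case $\|\nabla F(w_o)\|^2\ge LG/(4C^2K)$. \hfill$\blacksquare$

\end{document}
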